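# Non-Proper Reconstruction of Multivariate Polynomials on Arbitrary Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for the polynomial reconstruction problem that assumes nothing about the points or the noise. It receives examples from an arbitrary distribution on $\mathbb{F}[q]^n\times\mathbb{F}[q]$ and competes with the best $n$-variate polynomial of degree $d$, whose error we call $\mathrm{opt}$. In time $(d/\varepsilon)^{O(n)}\,\mathrm{poly}(1/\delta,\log q)$ it finds a hypothesis, in general not a polynomial, with error at most $(1+\varepsilon)\,\mathrm{opt}+\delta$. This is polynomial time for every fixed $n$. For constant $\varepsilon$, it is polynomial in the number of coefficients whenever $d\ge n^{1+\Omega(1)}$. The algorithm also works online: on any sequence it makes at most $1+\varepsilon$ times as many mistakes as the best polynomial, plus $(d/\varepsilon)^{O(n)}$, in expectation.

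Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm can output a polynomial of degree $d^{O(1)}$. Already for two variables, we show that it is NP-hard to distinguish data on which a polynomial of degree $q^{\varepsilon}$ has agreement $1-\varepsilon$ from data on which no polynomial of degree $q^{1-\varepsilon}$ has agreement above $\varepsilon$. These results concern fields that are large compared to the degree, and give no new learning algorithm over $\mathbb{F}[2]$.

## 1 Introduction

An instance of polynomial reconstruction is a collection of pairs $\langle x,y\rangle$ with $x\in\mathbb{F}^n$ and $y\in\mathbb{F}$, together with a degree bound $d$. The task is to explain as many of the values $y$ as the best polynomial of degree $d$ does. For $n=1$, Sudan's algorithm [Sud97] tolerates noise rates close to 1 wherever the points lie. For $n\ge2$, the known algorithms need the points to have some structure. Gopalan, Khot and Saket [GKS10] drew attention to this difference. They proved that on general point sets, with $n$ unbounded, the problem is NP-hard even if the output may have higher degree than the polynomial it competes with.

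This paper shows that the dependence on the point set can be removed, at a cost that is singly exponential in $n$. What is needed is a hypothesis that is not a polynomial. With this freedom we come within a factor $1+\varepsilon$ of the optimal error, up to an arbitrarily small additive term, on every point set and at every noise rate. Without it, two variables are enough for a near-maximal hardness gap.

### 1.1 Earlier Work on the Reconstruction Problem.

Throughout, degree $d$ means total degree at most $d$, and $N=\binom{n+d}{n}$ is the number of coefficients.

**Coding Theory:** The univariate decoders [Sud97, GS99] work for any evaluation points. Multivariate decoders are known when the points form all of $\mathbb{F}^n$ [STV01, GKZ08] or a product set [Sud97, GT11, KK17]; see [KR26] for a recent survey. Error-correcting pairs [Pel92] apply to other point sets, provided certain auxiliary codes have large distance. On an arbitrary point set the code may have distance one, and none of these methods applies.

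**Computational Learning:** With an unrestricted hypothesis, reconstruction is distribution-free agnostic learning of polynomials under the zero-one loss. The generic solutions are to tabulate all $q^n$ points, or to guess up to $N$ correct examples and interpolate, which takes time exponential in $N$. The general online learner of Hanneke *et al.* [HMRST23] has regret $\tilde O(\sqrt{NT})$ in $T$ rounds, but keeps one expert for each set of at most $N$ rounds. For parities, Kalai, Mansour and Verbin [KMV08] used a non-proper hypothesis to reach time $2^{O(n/\log n)}$.

Over the reals, polynomial regression with outliers was studied in [AK03, KKP17, ABBGK24]. The multivariate algorithms of [ABBGK24] also tolerate small errors on the inliers, which we do not consider. They assume uniform or Chebyshev points, and randomly placed outliers of rate below $\frac12$.

**Hardness Results:** Håstad [Hås01] settled the case $d=1$. Gopalan *et al.* [GKS10] showed that data which is $(1-\varepsilon)$-consistent with a linear function over $\mathbb{F}[2]$ is NP-hard to fit with agreement $1-2^{-d}+\delta$ by polynomials of constant degree $d$. The soundness was later improved to $\frac12+\delta$; see [BGGS15]. In all these reductions $n$ is polynomial in the size of the instance.

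### 1.2 Our Results

Let $\mathbb{F}=\mathbb{F}[q]$, let $n,d\ge1$, and let $\varepsilon,\delta\in(0,\frac12]$. Running times are expected times. For $S\subseteq\mathbb{F}^n$, the *Hilbert function* $H_S(r)$ is the dimension of the space of functions on $S$ given by polynomials of degree $r$.

Our main result is stated for the online problem. In round $t$ the algorithm sees $x_t\in\mathbb{F}^n$, chooses a distribution $p_t$ on $\mathbb{F}$ from which it predicts, and then sees $y_t$. Its expected number of mistakes is $\sum_t(1-p_t(y_t))$. We write $\mathrm{err}(P)$ for the number of rounds with $P(x_t)\ne y_t$.

**Theorem 1** *Given $n,d,\varepsilon$ and $T\ge2$, put*
$$R=\lceil 11/\varepsilon\rceil,\qquad s=\min(n,\lfloor\log_2T\rfloor),\qquad D=2sdR^4.$$
*There is an online algorithm, running in time $\mathrm{poly}(n,T,1/\varepsilon,\log d,\log q)$, such that for every sequence of $T$ examples with point set $S$, and every polynomial $P$ of degree $d$,*
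$$\sum_{t=1}^T\big(1-p_t(y_t)\big)\;\le\;(1+\varepsilon)\,\mathrm{err}(P)+3R^4H_S(D).$$
*Moreover $H_S(D)\le(7dR^4)^n$, so the last term is at most $(d/\varepsilon)^{O(n)}$.*

The distribution $p_t$ is determined by $x_t$ and the earlier examples, so the bound also holds against an adaptive adversary.

For a distribution $\mu$ on $\mathbb{F}^n\times\mathbb{F}$, let $\mathrm{opt}$ be the least value of $\Pr_\mu[P(x)\ne y]$ over polynomials $P$ of degree $d$.

**Theorem 2** *There is an algorithm which, given samples from any $\mu$, runs in time $(d/\varepsilon)^{O(n)}\mathrm{poly}(1/\delta,\log q)$ and with probability at least $0.99$ outputs a function $h:\mathbb{F}^n\to\mathbb{F}$ with*
$$\Pr_\mu[h(x)\ne y]\le(1+\varepsilon)\,\mathrm{opt}+\delta.$$
*The function $h$ is specified by $(d/\varepsilon)^{O(n)}/\delta$ examples and $O(\log(1/\delta))$ further bits, and can be evaluated within the same time bound.*

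An explicit reconstruction instance is the case where $\mu$ is uniform on the given pairs. The size of $h$ is then independent of the number of pairs. Since $\mathrm{opt}\le1$, the agreement of $h$ is within $\varepsilon+\delta$ of that of the best polynomial, even when most labels are noise.

To our knowledge, no polynomial-time algorithm with this guarantee was known for any $n\ge2$. If $d\ge n^{1+c}$ for a constant $c>0$, then $N\ge(d/n)^n=d^{\Omega(n)}$. For constant $\varepsilon$ and $\delta$ the running time is then $\mathrm{poly}(N,\log q)$, as it is for interpolation without noise.

The bound in Theorem 1 depends on the Hilbert function of the data rather than on the ambient dimension. This gives an algorithm for data with many variables but few degrees of freedom.

**Theorem 3** *Suppose the points of $\mu$ lie in the image of a polynomial map $\mathbb{F}^k\to\mathbb{F}^n$ of degree $\Delta$. The algorithm is told $k,\Delta\ge1$ but not the map. Then the error bound of Theorem 2 can be achieved in time $(d\Delta/\varepsilon\delta)^{O(k)}\,\mathrm{poly}(n,\log q)$.*

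Finally, we show that the relaxation considered in [GKS10], a polynomial hypothesis of larger degree, would not have been enough.

**Theorem 4** *For every constant $\varepsilon\in(0,\frac12]$, given a prime $q$ and at least $q/2$ point-value pairs with distinct points in $\mathbb{F}[q]^2$, it is* NP*-hard to tell which of the following holds:*

1. YES INSTANCE: *Some polynomial of degree $q^{\varepsilon}$ agrees with at least a $1-\varepsilon$ fraction of the pairs.*
2. NO INSTANCE: *No polynomial of degree $q^{1-\varepsilon}$ agrees with more than an $\varepsilon$ fraction of the pairs.*

So for $n=2$ and any constant $C$, the hypothesis of Theorem 2 cannot be a polynomial of degree $d^C$ unless $\mathrm{NP}=\mathrm{RP}$. Theorem 4 is proved in Appendix B. Appendix A extends an additive form of Theorem 1 to decision trees with polynomial zero-tests and rational functions at the leaves.

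### 1.3 Limitations.

Our running time beats tabulation only when $q$ exceeds a fixed power of $d/\varepsilon$. In particular, we make no progress on the approach to learning $\mathrm{AC}^0$ discussed in [GKS10].

Some exponential dependence on $n$ should be expected. Appendix C shows that improving the exponent $n\log(d+1)$ by more than a logarithmic factor would beat the Blum–Kalai–Wasserman algorithm for noisy parity [BKW03]. We do not know whether time $\mathrm{poly}(N,\log q)$ is possible when $d=\Theta(n)$.

## 2 Overview of the Algorithm

**Counting Dimensions instead of Zeros:** As in [Sud97], we work with polynomials $Q(x,y)$ of degree $D$ in $x$ and degree less than $L$ in $y$. Dually, we map each example to a tensor $\phi(x)\otimes\psi(y)$ of monomials. Sudan's analysis counts the zeros of $Q(x,P(x))$, which is useless on a general point set.

We use a different fact. On *every* point set, the Hilbert function grows slowly once the degree is well above $n$. It follows that the examples labelled by a polynomial span hardly more dimensions than their unlabelled points do. Arbitrary labels can span $L$ times as many. The growth bound is an elementary relative of Macaulay's theorem [Mac27]. Nie and Wang [NW15] use standard monomials in a similar way to study arbitrary point sets.

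**Levels:** No single sample size is right for interpolation, because the data may mix heavy points, curves and generic points. We therefore keep a chain of subspaces $\Lambda_1\supseteq\Lambda_2\supseteq\cdots$, and insert each example into the first one that does not already contain it. This is the greedy packing that Nagamochi and Ibaraki [NI92] use for forests. When all the points coincide, it is a frequent-items summary in the style of Misra and Gries [MG82].

At a new point $x$, each label $y$ has a level: the index of the last subspace containing $\phi(x)\otimes\psi(y)$. Fewer than $L$ labels stand above the rest, and they form a list.

**Choosing from the List:** We treat levels as scores and use exponential weights [LW94]. The usual analysis is not available, since there is no fixed set of experts: nothing tells us which label at one point continues which label at another. The main step of the proof is a potential function that does not need this information. It is an integral, over all prices, of the cheapest way to cover the chain by a subspace of the form $C\otimes\mathbb{F}^L$. The potential appears only in the analysis.

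Varying a price in this way is familiar from the principal partition of a matroid [Nar97]. Splitting an arbitrary distribution along subspaces was used for learning halfspaces in [DKT21].

**Relative Error:** The steps above lose a small fraction of all rounds. To lose only a small fraction of $\mathrm{err}(P)$, we put a second chain, with $L=2$, in front as a filter. It answers when one label is far ahead, and passes on the other rounds. Their number is controlled by $\mathrm{err}(P)$ rather than by $T$.

## 3 List Prediction for Low-Degree Polynomials

We first fix notation for this section and the next. Let $T\ge2$ and $s=\min(n,\lfloor\log_2T\rfloor)$. Let $L\ge2$ and $D\ge2sdL^2$ be integers. We consider a sequence of $m\le T$ examples with point set $S$, and put $K=H_S(D)$.

Let $\phi(x)$ be the vector of values at $x$ of all monomials of degree at most $D$. Let
$$W=\mathbb{F}^L,\qquad \psi(y)=(1,y,\ldots,y^{L-1})\in W,\qquad z_t=\phi(x_t)\otimes\psi(y_t).$$
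For any $A\subseteq \mathbb{F}^n$, the vectors $\phi(x)$ with $x\in A$ span a space of dimension $H_A(D)$. We write $U$ for this span when $A=S$, so $\dim U=K$.

**Lemma 5** *Let $A\subseteq\mathbb{F}^n$ with $|A|\le T$. For every $r\ge D-d$,*
$$H_A(r+1)\le\Big(1+\frac1{dL^2}\Big)H_A(r).$$

**Proof:** Order the monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $A$, it is not a linear combination of smaller monomials. There are exactly $H_A(r)$ standard monomials of degree at most $r$, and at most $|A|$ in all. The order respects multiplication, so every divisor of a standard monomial is standard. A monomial involving $k$ variables has at least $2^k$ divisors. Hence a standard monomial involves at most $s$ variables.

Count the pairs $(M,M')$ in which $M$ is standard of degree exactly $r+1$, and $M'$ is obtained from $M$ by lowering one exponent while keeping it positive. Each $M$ is in at least $r+1-s$ pairs. Each $M'$ is standard of degree at most $r$. It is in at most $s$ pairs, because $M$ is determined by $M'$ and the choice of one of its variables. Therefore
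$$\big(H_A(r+1)-H_A(r)\big)(r+1-s)\le sH_A(r).$$
Since $D\ge8sd$, we have $r+1-s\ge D/2\ge sdL^2$. ∎

**Lemma 6** *Let $|A|\le T$ and let $P$ have degree $d$. Then*
$$\dim\mathrm{span}\{\phi(x)\otimes\psi(P(x)):x\in A\}\;\le\;H_A(D+(L-1)d)\;\le\;e^{1/L}H_A(D).$$

**Proof:** Each coordinate of $\phi(x)\otimes\psi(P(x))$ is a polynomial in $x$ of degree $D+(L-1)d$. This gives the first inequality. The second follows by applying Lemma 5 $(L-1)d$ times. ∎

The algorithm distributes past rounds among sets $B_1,B_2,\ldots$, which start out empty. For $j\ge1$ let $\Lambda_j=\mathrm{span}\{z_t:t\in B_j\}$, and let $\Lambda_0=U\otimes W$. The algorithm does not need to know $U$, since $\Lambda_0$ contains every vector that it examines.

> **Algorithm 1** BASIC LIST PREDICTOR (round $t$):
> 1. For $j\ge0$, let $W_j=\{w\in W:\phi(x_t)\otimes w\in\Lambda_j\}$.
> 2. Let $\lambda_t=\max\{j:W_j=W\}$. The *level* of $y\in\mathbb{F}$ is $\tau_t(y)=\max\{j:\psi(y)\in W_j\}$.
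> 3. Output the list $Y_t=\{y:\tau_t(y)>\lambda_t\}$.
> 4. On seeing $y_t$, put $j_t=\tau_t(y_t)$ and add $t$ to $B_{j_t+1}$.

The maxima exist because $W_0=W$ and $W_j=0$ for $j\ge t$. Just before the update, $z_t$ lies in $\Lambda_{j_t}$ and not in $\Lambda_{j_t+1}$. So two invariants hold at all times:

- $\Lambda_0\supseteq\Lambda_1\supseteq\Lambda_2\supseteq\cdots$.
- For each $j\ge1$, the vectors $z_t$ with $t\in B_j$ are linearly independent.

**Lemma 7** *In round $t$, for each $j>\lambda_t$, at most $\dim W_j$ labels have level at least $j$. In particular $|Y_t|<L$. Every label outside $Y_t$ has level $\lambda_t$. The spaces $W_j$, the list and its levels can be computed in time $\mathrm{poly}(n,T,L,\log D,\log q)$.*

**Proof:** For $j>\lambda_t$ we have $\dim W_j<L$. The vectors $\psi(y)$ for any $L$ or fewer distinct labels are independent, which proves the bound. Every label has level at least $\lambda_t$, since $W_{\lambda_t}=W$.

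We never write down $\phi(x)$. Let $E_r\subseteq\mathbb{F}^t$ be the space of evaluation vectors of polynomials of degree $r$ on $x_1,\ldots,x_t$. The space $E_{r+1}$ is spanned by $E_r$ and the coordinatewise products of $E_r$ with the $n$ variables. Once $E_{r+1}=E_r$ the sequence is constant, so a basis of $E_D$ is found in at most $t$ steps. Take this basis as the rows of a matrix. Its columns satisfy exactly the same linear relations as $\phi(x_1),\ldots,\phi(x_t)$, and can be used in their place. Each $W_j$ is then found by Gaussian elimination in dimension at most $tL$.

Finally, take a non-zero linear form vanishing on $W_{\lambda_t+1}$. Its value at $\psi(y)$ is a non-zero polynomial in $y$ of degree less than $L$, and its roots include $Y_t$. We find the roots [Ber70] and compute their levels. ∎

The next theorem is an analogue of Sudan's theorem for arbitrary point sets. It is not needed later, but it shows the dimension argument in its simplest form.

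**Theorem 8** *For every polynomial $P$ of degree $d$, there are at most $2(K+m/L)$ rounds in which $y_t=P(x_t)$ and $y_t\notin Y_t$.*

**Proof:** After the last round, let $V_j=\{u\in U:u\otimes W\subseteq\Lambda_j\}$. Then $\dim V_0=K$, and $\dim V_j\le|B_j|/L$ for $j\ge1$. Consider the rounds in the statement that have $j_t=j$. They have $\lambda_t=j$, so $\phi(x_t)\in V_j$. They all lie in $B_{j+1}$, so their vectors $z_t$ are independent. By Lemma 6 there are at most $e^{1/L}\dim V_j\le2\dim V_j$ of them. Now sum over $j$. ∎

## 4 Choosing a Label via Subspace Covers

Put $a=1+1/L$. Let $c_0=1$ and $c_j=a^j-a^{j-1}$ for $j\ge1$, so that $c_0+\cdots+c_j=a^j$.

> **Algorithm 2** WEIGHTED PREDICTOR (round $t$):
> 1. Run Steps 1–3 of Algorithm 1, and let $Z_t=\sum_{j\ge0}c_j\dim W_j$.
> 2. Predict each $y\in Y_t$ with probability $a^{\tau_t(y)}/Z_t$. With the remaining probability, predict $0$.
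> 3. On seeing $y_t$, run Step 4 of Algorithm 1.

For every $j$, at most $\dim W_j$ members of $Y_t$ have level at least $j$. For $j>\lambda_t$ this is Lemma 7, and for $j\le\lambda_t$ it holds because $|Y_t|<L$. Hence
$$\sum_{y\in Y_t}a^{\tau_t(y)}=\sum_{j\ge0}c_j\,\big|\{y\in Y_t:\tau_t(y)\ge j\}\big|\le Z_t,$$
and Step 2 is well defined. If $y_t\notin Y_t$, then $j_t=\lambda_t$ and $Z_t\ge La^{j_t}$. So in every round
$$p_t(y_t)\ge\frac{a^{j_t}}{Z_t}-\frac1L.\tag{1}$$

**Theorem 9** *For every polynomial $P$ of degree $d$, Algorithm 2 satisfies*
$$\sum_{t=1}^m\big(1-p_t(y_t)\big)\le\mathrm{err}(P)+\frac{3m}{L}+2L^2K.$$

We prove this with a potential function. For a subspace $C\subseteq U$, let $r_j(C)$ be the dimension of the image of $\Lambda_j$ in $(U/C)\otimes W$. This measures the part of $\Lambda_j$ that $C\otimes W$ fails to cover. Define
$$\Gamma(C)=\sum_{j\ge0}c_j\,r_j(C),\qquad f(\theta)=\min_{C\subseteq U}\Big(\dim C+a^{-\theta}\,\Gamma(C)\Big),\qquad\Phi=\int_0^\infty f(\theta)\,d\theta.$$
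The function $f$ is a minimum of finitely many continuous functions, and the choice $C=0$ shows that the integral is finite. Write $\Phi_t$ for the potential after round $t$. We will use the inequality $\ln a\ge1-1/a=1/(L+1)$.

**Lemma 10** $\Phi_0\le2L^2K$.

**Proof:** Initially $\Gamma(C)=L(K-\dim C)$, so $f(\theta)=K\min(1,La^{-\theta})$. Integrating,
$$\Phi_0=K\,\frac{1+\ln L}{\ln a}\le KL(L+1)\le2L^2K.\qquad∎$$

**Lemma 11** *For every polynomial $P$ of degree $d$, we have $\Phi_m\ge e^{-1/L}\big(m-\mathrm{err}(P)\big)$.*

**Proof:** Consider the final state. Fix $j\ge1$ and let $U_j=\mathrm{span}\{\phi(x_t):t\in B_j\}$. Given $C$, choose rounds in $B_j$ whose vectors $\phi(x_t)$ form a basis of $(U_j+C)/C$. Since $\psi(y_t)\ne0$, the images of the corresponding $z_t$ in $(U/C)\otimes W$ are independent. Thus $r_j(C)\ge\dim U_j-\dim C$.

The spaces $\Lambda_i$ are nested, so $r_i(C)\ge r_j(C)$ for $i\le j$, and therefore $\Gamma(C)\ge a^jr_j(C)$. For $\theta\in(j-1,j]$ we get
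$$\dim C+a^{-\theta}\,\Gamma(C)\ge\dim C+r_j(C)\ge\dim U_j.$$
Hence $\Phi_m\ge\sum_{j\ge1}\dim U_j$.

The rounds in $B_j$ with $y_t=P(x_t)$ have independent vectors $z_t$. By Lemma 6, there are at most $e^{1/L}\dim U_j$ of them. Every round lies in some $B_j$, so summing over $j$ completes the proof. ∎

**Lemma 12** *In every round, $\Phi_t-\Phi_{t-1}\le a\cdot a^{j_t}/Z_t$.*

**Proof:** Let $u=\phi(x_t)$. Fix $\theta$, and let $C$ attain the minimum in $f(\theta)$ before the update. We bound the new value of $f(\theta)$ using the same $C$.

If $u\in C$, then $z_t\in C\otimes W$. So $\Gamma(C)$ does not change, and $f(\theta)$ does not increase.

Suppose that $u\notin C$. The update adds one vector to $\Lambda_{j_t+1}$ and changes nothing else. So $f(\theta)$ increases by at most $a^{-\theta}c_{j_t+1}$. We claim that this case occurs only when $\theta\ge\log_aZ_t$.

To see this, let $C'=C+\langle u\rangle$, and work in the state before the update. The natural map $(U/C)\otimes W\to(U/C')\otimes W$ has kernel $\bar u\otimes W$, where $\bar u\ne0$ is the class of $u$. The image of $\Lambda_j$ in $(U/C)\otimes W$ contains $\bar u\otimes W_j$. Therefore $r_j(C)-r_j(C')\ge\dim W_j$ for every $j$, and so
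$$\Gamma(C)-\Gamma(C')\ge Z_t.$$
Since $\dim C'=\dim C+1$, the minimality of $C$ gives $a^{-\theta}Z_t\le1$. This proves the claim.

Integrating over $\theta$,
$$\Phi_t-\Phi_{t-1}\le c_{j_t+1}\int_{\log_aZ_t}^\infty a^{-\theta}\,d\theta=\frac{a-1}{\ln a}\cdot\frac{a^{j_t}}{Z_t}\le a\cdot\frac{a^{j_t}}{Z_t}.\qquad∎$$

**Proof of Theorem 9:** We have $e^{-1/L}/a\ge1-2/L$. So Lemmas 10, 11 and 12 give
$$\sum_{t=1}^m\frac{a^{j_t}}{Z_t}\ge\frac{\Phi_m-\Phi_0}{a}\ge m-\mathrm{err}(P)-\frac{2m}{L}-2L^2K.$$
The theorem follows by summing (1) over all rounds. ∎

## 5 Relative Error via Filtering

We now remove the term $3m/L$. Let $R,s,D$ be as in Theorem 1, and let $K=H_S(D)$ for the whole sequence. We keep two separate chains, both with degree parameter $D$:

- The *filter* runs Algorithm 1 with $L=2$, and sees every round.
- The *predictor* runs Algorithm 2 with $L=R^2$, and sees only the rounds passed to it.

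The condition $D\ge2sdL^2$ holds for both. In this section $B_j,\Lambda_j,W_j,\lambda_t,\tau_t$ and $j_t$ refer to the filter.

> **Algorithm 3** FILTERED PREDICTOR (round $t$):
> 1. If some label $\hat y$ has $\tau_t(\hat y)\ge R(\lambda_t+1)$, call the round *settled* and predict $\hat y$.
> 2. Otherwise call the round *open*, and use the predictor.
> 3. On seeing $y_t$, update the filter. If the round is open, also update the predictor.

The label $\hat y$ is unique, because it belongs to the filter's list, which has at most one member.

**Lemma 13** *Let $P$ be a polynomial of degree $d$. Among the rounds with $y_t=P(x_t)$:*

1. *at most $2\,\mathrm{err}(P)/R$ are settled with a wrong prediction;*
2. *at most $2R\,(K+\mathrm{err}(P))$ are open.*

**Proof:** Let $\phi^-(x)$ be the vector of values of the monomials of degree at most $D-d$. There is a linear map $\pi$ on $U\otimes\mathbb{F}^2$ such that, for all $x\in S$,
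$$\pi\big(\phi(x)\otimes(w_0,w_1)\big)=\big(w_1-P(x)w_0\big)\,\phi^-(x).$$
Indeed, each coordinate on the right is a fixed linear combination of the coordinates of $\phi(x)\otimes(w_0,w_1)$.

Let $\rho_i=\dim\pi(\Lambda_i)$ in the final state. Since $\pi(z_t)=0$ whenever $y_t=P(x_t)$, for $i\ge1$ the number $\rho_i$ is at most the number of errors of $P$ in $B_i$. Hence
$$K\ge\rho_0\ge\rho_1\ge\cdots,\qquad\sum_{i\ge1}\rho_i\le\mathrm{err}(P).\tag{2}$$

Say that round $t$ is *disputed at level $i$* if, in that round, $W_i$ contains a vector with $w_1\ne P(x_t)w_0$. In that case $\phi^-(x_t)\in\pi(\Lambda_i)$, both then and at all later times. We claim:

($*$) *For any $i,j\ge0$, at most $2\rho_i$ rounds have $y_t=P(x_t)$, have $j_t=j$, and are disputed at level $i$.*

Let $A$ be the set of points of these rounds, so that $H_A(D-d)\le\rho_i$. The rounds all lie in $B_{j+1}$, so their vectors $z_t$ are independent. By Lemmas 6 and 5 with $L=2$, their number is at most
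$$H_A(D+d)\le e^{1/2}H_A(D-d)\le2\rho_i.$$
This proves ($*$).

For Part 1, take a settled round with $\hat y\ne y_t=P(x_t)$. Then $y_t$ is not in the list, so $j_t=\lambda_t$. The vector $\psi(\hat y)$ shows that the round is disputed at level $R(j_t+1)$. By ($*$) and (2), the number of such rounds is at most
$$2\sum_{j\ge0}\rho_{R(j+1)}\le\frac2R\sum_{i\ge1}\rho_i\le\frac{2\,\mathrm{err}(P)}{R}.$$

For Part 2, an open round has $j_t<R(\lambda_t+1)$, that is, $\lfloor j_t/R\rfloor\le\lambda_t$. So $W_{\lfloor j_t/R\rfloor}=\mathbb{F}^2$, and the round is disputed at level $\lfloor j_t/R\rfloor$. By ($*$) and (2), the number of open rounds with $y_t=P(x_t)$ is at most
$$2\sum_{j\ge0}\rho_{\lfloor j/R\rfloor}=2R\sum_{i\ge0}\rho_i\le2R\,(K+\mathrm{err}(P)).\qquad∎$$

**Proof of Theorem 1:** We run Algorithm 3. The running time follows from Lemma 7. Write $\mathrm{err}(P)=\mathrm{err}_1+\mathrm{err}_2$, counting the errors of $P$ in settled and in open rounds respectively.

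By Part 1 of Lemma 13, we make at most $\mathrm{err}_1+2\,\mathrm{err}(P)/R$ mistakes in settled rounds. By Part 2, the number $m$ of open rounds is at most $3R\,(K+\mathrm{err}(P))$. Their points form a subset of $S$. So Theorem 9, with $L=R^2$, bounds the expected number of mistakes in open rounds by
$$\mathrm{err}_2+\frac{9\,(K+\mathrm{err}(P))}{R}+2R^4K.$$
The total is at most $(1+11/R)\,\mathrm{err}(P)+3R^4K$, and $11/R\le\varepsilon$. Finally, $D\le2ndR^4$, so
$$K\le\binom{n+D}{n}\le\big(e(1+2dR^4)\big)^n\le(7dR^4)^n.\qquad∎$$

The mistake bounds hold over every field. Finiteness matters only for the running time, where the one step that is not linear algebra is root finding in degree less than $R^2$.

## 6 From Prediction to Reconstruction

We use the standard conversion of an online algorithm into a batch one.

**Lemma 14** *Suppose the points of $\mu$ lie in $X\subseteq\mathbb{F}^n$. Suppose we are given $T$ with $T\ge15R^4H_X(D)/\delta$, where $R$ and $D$ are as in Theorem 1. Then in time $\mathrm{poly}(n,T,\log d,\log q)$ we can find, with probability at least $0.99$, a function $h$ with error at most $(1+\varepsilon)\,\mathrm{opt}+\delta$. It is specified by fewer than $T$ examples and an integer that is at most $\lceil5/\delta\rceil$.*

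**Proof:** Let $\alpha=\delta/5$ and $J=\lceil1/\alpha\rceil$. Apply Theorem 1 to $T$ independent samples, with $P$ an optimal polynomial, and take expectations:
$$\frac1T\sum_{t=1}^T\mathrm{E}\big[1-p_t(y_t)\big]\le(1+\varepsilon)\,\mathrm{opt}+\alpha.$$

A *candidate* is obtained by picking $t\in[T]$ and $i\in[J]$ uniformly and drawing $t-1$ samples. To evaluate it at $x$, compute the distribution $p$ that Algorithm 3 would use at $x$ after these samples. Go through the support of $p$ in a fixed order on $\mathbb{F}$, giving each label $y$ the next $\lfloor Jp(y)\rfloor$ elements of $[J]$. Output the label that receives $i$, or $0$ if there is none.

Over the choice of $i$, each label $y$ is output with probability at least $p(y)-\alpha$. So the expected error of a candidate is at most $v=(1+\varepsilon)\,\mathrm{opt}+2\alpha$. We may assume $v\le1$. By Markov's inequality, a candidate has error at most $v+\alpha$ with probability at least $\alpha/2$.

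Generate $O(1/\alpha)$ independent candidates. Estimate all their errors to within $\alpha$ on $O(\alpha^{-2}\log(1/\alpha))$ fresh samples, and output the one with the lowest estimate. With probability at least $0.99$, its error is at most $v+3\alpha=(1+\varepsilon)\,\mathrm{opt}+\delta$. ∎

**Proof of Theorem 2:** Apply Lemma 14 with $X=\mathbb{F}^n$ and $T=\lceil15R^4(7dR^4)^n/\delta\rceil$. ∎

**Proof of Theorem 3:** Let $X$ be the image of the map. Composing with the map shows that $H_X(D)\le\binom{k+\Delta D}{k}$. Put $b=\lceil d\Delta R/\delta\rceil$, which is at least $22$, and take $T=b^{12k}$. Then $s\le12kb$, so $\Delta D\le24kb^5$. Hence
$$H_X(D)\le\big(e(1+24b^5)\big)^k\le b^{7k}.$$
Also $15R^4/\delta\le b^5$. So $T$ satisfies the condition of Lemma 14. ∎

## A Extension to Rational Decision Trees

A *rational tree* is a finite binary decision tree. Each internal node tests whether a non-zero polynomial vanishes at $x$, and each leaf holds a quotient $P/Q$ of polynomials. If $Q(x)=0$ at the leaf reached by $x$, the tree is undefined at $x$ and counts as wrong.

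The *cost* of a root-to-leaf path is the sum of the degrees of the tests on it whose outcome is "non-zero". The tree has *degree $d$* if every path has cost at most $d$, and every numerator and denominator has degree at most $d$. There is no bound on the size of the tree.

**Theorem 15** *Theorems 8 and 9 hold, for the same algorithms, with $P$ replaced by any rational tree $g$ of degree $d$.*

**Proof:** Those proofs use $P$ only through the bound $e^{1/L}H_A(D)$ of Lemma 6. We prove this bound for $g$, on any set $A$ of at most $T$ points where $g$ is defined.

Let $D'=D+(L-1)d$, and let $A_\ell$ be the set of points of $A$ that reach the leaf $\ell$. If this leaf holds $P/Q$, scale each vector $\phi(x)\otimes\psi(g(x))$ with $x\in A_\ell$ by $Q(x)^{L-1}\ne0$. Its coordinates become polynomials of degree $D'$. So the vectors over all of $A$ span at most $\sum_\ell H_{A_\ell}(D')$ dimensions.

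We show by induction on the tree that $\sum_\ell H_{A_\ell}(D')\le H_A(D'+c)$ whenever all paths have cost at most $c$. This is clear for a single leaf. Otherwise, let the root test a polynomial $G$ of degree exactly $k\le c$. Let $A_0$ be the part of $A$ where $G$ vanishes, and let $A_1$ be the rest. By induction, the sum is at most
$$H_{A_0}(D'+c)+H_{A_1}(D'+c-k).$$
Now consider restricting the functions of degree $D'+c$ from $A$ to $A_0$. The image has dimension $H_{A_0}(D'+c)$. The kernel contains the products of $G$ with polynomials of degree $D'+c-k$, and these span $H_{A_1}(D'+c-k)$ dimensions. This completes the induction.

Taking $c=d$ gives the bound $H_A(D+Ld)$, which is at most $e^{1/L}H_A(D)$ by Lemma 5. ∎

## B Reduction from Hypergraph Independent Set

A set of vertices in a hypergraph is *independent* if it contains no edge. We use the following result of Dinur, Guruswami, Khot and Regev [DGKR05], in its unweighted form.

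**Theorem 16** *For every $\eta>0$ there is a $k\ge3$ such that, given a $k$-uniform hypergraph, it is* NP*-hard to tell which of the following holds:*

1. YES INSTANCE: *Some independent set contains at least a $1-\eta$ fraction of the vertices.*
2. NO INSTANCE: *Every independent set contains at most an $\eta$ fraction of the vertices.*

Each vertex will become a labelled curve in the plane. The curves of an edge will pass through a common point, and their labels will be incompatible there.

**Proof of Theorem 4:** Take $\eta=\varepsilon/2$. Let the hypergraph have vertices $1,\ldots,\nu$ and edges $e_1,\ldots,e_m$, with $m\ge1$. Choose a prime $q\ge(4\nu m/\varepsilon)^{1/\varepsilon}$ of polynomial magnitude, and identify small integers with elements of $\mathbb{F}[q]$.

For each vertex $v$, let $\gamma_v\in\mathbb{F}[q][X]$ be the polynomial of degree at most $m$ with
$$\gamma_v(0)=v,\qquad\gamma_v(i)=\begin{cases}0&\text{if }v\in e_i\\1&\text{otherwise}\end{cases}\qquad(1\le i\le m).$$
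These polynomials are distinct. Choose an *owner* in each edge. Let $G_v$ be the product of $X-i$ over the edges $e_i$ owned by $v$, and put
$$f_v=\frac{\prod_{u\ne v}(\gamma_v-\gamma_u)}{G_v}.$$
Every edge $e_i$ owned by $v$ contains another vertex $u$, and $\gamma_v-\gamma_u$ vanishes at $i$. So $f_v$ is a polynomial, of degree at most $\nu m$.

Let $\Omega$ be the set of $\xi\in\mathbb{F}[q]$ at which the values $\gamma_v(\xi)$ are all distinct. Then $|\Omega|\ge q-\nu^2m\ge q/2$. The instance consists of the pairs
$$\big\langle(\xi,\gamma_v(\xi)),\;f_v(\xi)\big\rangle,\qquad\xi\in\Omega,\quad 1\le v\le\nu.$$
Their points are distinct.

*Completeness.* Let $I$ be an independent set, and define
$$P(X,Y)=\sum_{v\in I}\frac{\prod_{u\notin I}\big(\gamma_v(X)-\gamma_u(X)\big)}{G_v(X)}\prod_{u\in I\setminus\{v\}}\big(Y-\gamma_u(X)\big).$$
Every edge owned by a vertex $v\in I$ contains a vertex outside $I$, so each fraction is a polynomial. The degree of $P$ is at most $\nu m\le q^\varepsilon$. For $v\in I$ we have $P(X,\gamma_v(X))=f_v(X)$. So $P$ has agreement at least $|I|/\nu$, which is at least $1-\varepsilon$ in the YES case.

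*Soundness.* Let $P$ have degree at most $q^{1-\varepsilon}$. Let $I$ be the set of vertices $v$ for which $P(X,\gamma_v(X))=f_v(X)$ as polynomials. For $v\notin I$, the difference of the two sides is non-zero and has degree at most $mq^{1-\varepsilon}$. So $P$ agrees with at most a $2m/q^\varepsilon\le\varepsilon/2$ fraction of the pairs belonging to $v$. It now suffices to show that $I$ is independent, since in the NO case the total agreement is then at most $\eta+\varepsilon/2=\varepsilon$.

Suppose that $e_i\subseteq I$. Divide $P$ by $\prod_{v\in e_i}(Y-\gamma_v(X))$, which is monic in $Y$. The coefficient of $Y^{k-1}$ in the remainder is a polynomial in $X$. By Lagrange interpolation over the field of rational functions in $X$, this coefficient equals
$$\sum_{v\in e_i}\frac{f_v}{\prod_{u\in e_i\setminus\{v\}}(\gamma_v-\gamma_u)}=\sum_{v\in e_i}\frac{\prod_{u\notin e_i}(\gamma_v-\gamma_u)}{G_v}.$$
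At $X=i$, every numerator on the right equals $\pm1$. Exactly one denominator vanishes there, namely that of the owner of $e_i$. So the sum has a pole at $i$, which is a contradiction. ∎

## C Reduction from Noisy Parity

**Theorem 17** *Let $b=\lfloor\log_2(d+1)\rfloor$, $q=2^b$ and $\ell=nb$. Suppose the error bound of Theorem 2, with $\varepsilon=\frac12$ and $\delta=\frac1{16}$, can be achieved in time $\tau$ by a hypothesis that can be evaluated in time $\tau$. Then a parity on $\ell$ bits can be recovered from uniform examples with random noise of rate $\frac18$ in time $\tau\cdot\mathrm{poly}(\ell)$.*

**Proof:** Split each example into $n$ blocks of $b$ bits, and read each block as an element $x_i$ of $\mathbb{F}[q]$. The contribution of block $i$ to the parity is a function $\mathbb{F}[q]\to\{0,1\}$, and hence a polynomial in $x_i$ of degree at most $q-1\le d$. The field has characteristic 2, so the parity is the sum of these polynomials. Thus $\mathrm{opt}\le\frac18$, and we obtain a hypothesis $h$ with error at most $\frac14$.

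If $h$ differs from the parity on a $\beta$ fraction of the inputs, its error is at least $\frac18+\frac34\beta$. So $\beta\le\frac16$. For uniform $x$, let $x'$ be $x$ with its $j$-th bit flipped. Then $h(x)+h(x')$ equals the $j$-th coefficient of the parity with probability at least $\frac23$. Majority votes over $O(\log\ell)$ trials recover all the coefficients. ∎

A running time of $2^{o(\ell/\log\ell)}$, where $\ell=\Theta(n\log(d+1))$, would therefore improve on [BKW03]. Theorem 2 gives $2^{O(\ell)}$.
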